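# LIMITS ON EVALUATING THE MEAN INTEGRATED SQUARED ERROR WITH TRUNCATED AND CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the MISE of a kernel density estimator can be evaluated under left truncation and right censoring. If the probability of being at risk is bounded below, that probability and the lifetime distribution determine the MISE up to order $n^{-2}h^{-1}$, and no further. If truncation and censoring times are independent and finitely supported, an exact formula can be evaluated in polynomially many operations. If they may be dependent, exact evaluation is #P-hard. Moreover, under the exponential time hypothesis, accuracy $n^{-r}$ requires worst-case time $n^{\Omega(r/\log r)}$. This holds for compactly supported kernels and every smooth density satisfying a nondegeneracy condition, both for the MISE and for its minimizer over small bandwidths. The bound also holds for a smoothed bootstrap that resamples truncation and censoring times in pairs.

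*Key words and phrases*: LTRC model, product-limit estimator, exact MISE, smoothed bootstrap, computational lower bound.

## 1. Introduction

In a follow-up study with delayed entry, a lifetime $X$ is watched only between an entry time $T$ and a censoring time $C$. These two times are often related, for instance because both are governed by the calendar of the study. Their dependence plays no role in the first order theory of density estimation. This paper shows that it becomes a real obstacle when the risk of the estimator is wanted with greater precision.

We work in the left truncation and right censoring (LTRC) model. The lifetime $X$ has distribution function $F$, density $f$, survival function $\bar F=1-F$ and cumulative hazard $\Lambda$, and is independent of the pair $(T,C)$. The values $T=-\infty$ and $C=\infty$ stand for no truncation and no censoring. Put $Y=X\wedge C$ and $\delta=I(X\le C)$. The data are $n$ independent copies of $(Y,T,\delta)$, drawn conditionally on $T\le Y$. With $R(u)=\sum_iI(T_i\le u\le Y_i)$, the product-limit estimator of Tsai *et al.* (1987) and the associated kernel estimator are

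$$1-\hat F_n(x)=\prod_{Y_i\le x}\{1-1/R(Y_i)\}^{\delta_i},\qquad \hat f_h(x)=\int K_h(x-u)\,d\hat F_n(u),$$

where $K_h=h^{-1}K(\cdot/h)$. For a weight function $\omega$, write $\langle\varphi,\psi\rangle=\int\varphi\psi\,\omega$ and $\|\varphi\|^2=\langle\varphi,\varphi\rangle$. The mean integrated squared error is

$$MISE(h)=E\|\hat f_h-f\|^2.$$

For complete data the MISE is an explicit combination of a few integrals. This fact underlies the exact risk calculations of Marron and Wand (1992), and it allows the bootstrap MISE of Cao (1993) to be computed without resampling. For censored data, exact moments of the product-limit estimator were found by Chen *et al.* (1982) under proportional hazards, and analytic bootstrap moments by Hutson (2002).

For the LTRC model, with $T$ and $C$ possibly dependent, Sánchez-Sellero *et al.* (1999) expanded the MISE and derived a plug-in bandwidth. Their linearization of $\hat F_n$ contributes a remainder $O((nh)^{-3/2})$. In their Remark 3 they also proposed a bootstrap that draws $X$, $T$ and $C$ independently. They found an explicit form of its MISE difficult to obtain, and recommended simulation. Resampling plans that retain dependence between $T$ and $C$ were studied by Wang (1991) and by Gross and Lai (1996).

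We ask how far that expansion can be carried, and whether simulation can be avoided. For their own plan, with $T$ and $C$ left unsmoothed as they recommend, it can be avoided. Our main results, Theorems 2.3 and 2.4, show that the full model is different. Under standard hypotheses of complexity theory, no formula computable in polynomial time gives its MISE exactly, or even to within every power of $1/n$. We know of no earlier lower bound of this kind for a product-limit estimator.

The results are stated in Section 2. Section 3 gives an example showing the order at which dependence first matters, and Section 4 treats the bootstrap. Proofs are collected in the Appendix.

## 2. Main results

The first two assumptions below are in force throughout. The other two are invoked where needed.

(K) $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

($\omega$) $\omega$ is nonnegative, bounded and compactly supported, $f$ is bounded, and $\int f\omega>0$.

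(R) There are $b\in\mathbb R$ and $h_0,\epsilon>0$ such that $F(b)<1$, $\operatorname{supp}\omega\subset(-\infty,b-h_0]$, and $H(u):=P(T\le u\le Y\mid T\le Y)\ge\epsilon$ for $F$-almost all $u\le b$.

(S) $f$ is infinitely differentiable on a compact interval $I$. The interior of $I$ contains $\operatorname{supp}\omega$ and a rational point $a<\min\operatorname{supp}\omega$ with $f(a)>0$. Moreover $\langle f,f''\rangle\ne0$.

Let $c_K=\int K^2$, $d_K=\int u^2K(u)du$ and $\beta_h=K_h*f-f$. For $s\le u$ put $H(s,u)=P(T\le s,\,Y\ge u\mid T\le Y)$, and define

$$q(u)=\int_{-\infty}^u\frac{d\Lambda(s)}{H(s)},\qquad \chi(u)=\int_{-\infty}^u\frac{H(s,u)}{H(s)}\,d\Lambda(s),$$

$$\gamma_x(u)=\bar F(u)K_h(x-u)-\int_u^\infty K_h(x-y)\,dF(y),\qquad \Gamma_h(u)=\int\gamma_x(u)^2\omega(x)\,dx.$$

THEOREM 2.1. *Under* (R), *as $n\to\infty$ and uniformly in $0<h\le h_0$,*

$$MISE(h)=\|\beta_h\|^2+\frac1n\int\frac{\Gamma_h}{H}\,d\Lambda+\frac1{n^2}\int\Gamma_h\,\frac{1-H+Hq-2\chi}{H^2}\,d\Lambda+o(n^{-2}h^{-1}).$$

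*The third term is $O(n^{-2}h^{-1})$.*

The first two terms, like the expansion of Sánchez-Sellero *et al.* (1999), depend on the model only through $F$ and $H$. Section 3 shows that no expression with this property has remainder $o(n^{-2}h^{-1})$ in all models satisfying (R).

For independent $T$ and $C$ an exact answer is available. It comes from treating each subject as a Markov process, an idea due in the truncation model to Keiding and Gill (1990). Let $a_1<\dots<a_m$ be the finite values taken by $T$ or $C$, and put $a_0=-\infty$, $a_{m+1}=\infty$. Let $F_j$ be $F$ conditioned on the cell $(a_j,a_{j+1})$, and let

$$e_j=P(T=a_j\mid T\ge a_j,\,T\le Y),\quad c_j=P(C=a_j\mid C\ge a_j),\quad \pi_j=P(X<a_{j+1}\mid X>a_j).$$

We use $0/0=0$ throughout. For a function $\varphi(R,D)$, let $P_j[\varphi]$ be the product, in the order listed, of three matrices indexed by the pairs of nonnegative integers $(w,R)$ with $w+R\le n$:

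- from $(w,R)$ to $(w-i,R+i)$, with entry $\mathrm{Bin}(i;w,e_j)$;
- from $(w,R)$ to $(w,R-i)$, with entry $\mathrm{Bin}(i;R,c_j)$;
- from $(w,R)$ to $(w,R-D)$, with entry $\mathrm{Bin}(D;R,\pi_j)\varphi(R,D)$.

Here $\mathrm{Bin}$ denotes a binomial probability, and all other entries are zero. Write $y=D/R$. Let $\mathbf u$ be the unit row vector at $(n,0)$, let $\mathbf 1$ be a column of ones, and put $\mathbf u_j^{(i)}=\mathbf uP_0[(1-y)^i]\cdots P_{j-1}[(1-y)^i]$.

THEOREM 2.2. *If $T$ and $C$ are independent and finitely supported, then for every $n$ and $h$, with $k_j=K_h*dF_j$,*

$$MISE(h)=\sum_{j,l}\mu_{jl}\langle k_j,k_l\rangle+\sum_j\eta_j\Big\{\int(K_h^2*dF_j)\,\omega-\|k_j\|^2\Big\}-2\sum_j\mu_j\langle k_j,f\rangle+\|f\|^2,\tag{2.1}$$

*where*

$$\mu_j=\mathbf u_j^{(1)}P_j[y]\mathbf 1,\qquad \mu_{jj}=\mathbf u_j^{(2)}P_j[y^2]\mathbf 1,\qquad \eta_j=\mathbf u_j^{(2)}P_j[y/R]\mathbf 1,$$

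$$\mu_{jl}=\mu_{lj}=\mathbf u_j^{(2)}P_j[y(1-y)]\,P_{j+1}[1-y]\cdots P_{l-1}[1-y]\,P_l[y]\mathbf 1\qquad(j<l).$$

*These coefficients do not depend on $h$, $K$ or $\omega$. Together they take $O(m^2n^3)$ arithmetic operations.*

The next result shows that independence cannot be dropped. Recall that a polynomial time algorithm for a #P-hard problem would imply P = NP.

THEOREM 2.3. *Let $F$ be uniform on $(0,1)$. Fix a rational $h\in(0,1/4)$, a kernel with $c_K$ rational, and a weight supported in $(1/2+h,1-h)$ with $\int\omega=1$. The input is $n$ and a finitely supported law of $(T,C)$ with rational atoms and probabilities, all integers being written in unary. Then $MISE(h)$ is rational, and computing it is #P-hard under polynomial time Turing reductions. For each fixed $\epsilon>0$, this remains true for the laws with $P(T=0,C=1)\ge1-\epsilon$.*

Hardness of the exact value would still leave room for a simple formula with a negligible error. Our principal theorem excludes this as well. It uses the exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001): for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.

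A *design* is a list of $n$ pairs $t_i\le c_i$ with $\bar F(t_i)>0$. It defines the LTRC model, with sample size $n$, in which $(T,C)$ has law proportional to $\sum_i\bar F(t_i)^{-1}\delta_{(t_i,c_i)}$. Thus each observed subject draws $(T,C)$ uniformly from the list, and then draws $X$ from $F$ conditioned on $X\ge T$.

Let $\mathcal C_n$ consist of the designs in which at most $\sqrt n$ pairs differ from $(-\infty,\infty)$, and those pairs have coordinates in $\{a+in^{-4}:i=0,\dots,n\}$. Let $h_{MISE}$ minimize the MISE over $(0,h_0]$, where $h_0$ is any sufficiently small constant. An algorithm for $h_{MISE}$ need only be correct when the minimizer is unique.

THEOREM 2.4. *Assume ETH. There are absolute constants $c>0$ and $r_0$ with the following property. Fix any $F$, $K$, $\omega$ satisfying* (S), *and an integer $r\ge r_0$. No algorithm with running time*

$$O\big(n^{cr/\log r}\big)$$

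*can, given $n$ and a design in $\mathcal C_n$, compute $MISE(n^{-1/5})$ with error at most $n^{-r}$. The same holds for $h_{MISE}$.*

*Remark* 1. The integrated squared error is bounded by a constant times $h^{-1}$. By Chebyshev's inequality, $O(n^{2r+1})$ simulated samples therefore give $MISE(n^{-1/5})$ within $n^{-r}$ with high probability. Our reduction, and those behind the theorem of Marx used below, are deterministic. So Theorem 2.4 extends to bounded-error randomized algorithms under the randomized form of ETH. In this sense plain simulation has the best possible exponent, up to a factor $O(\log r)$.

*Remark* 2. In the designs of $\mathcal C_n$ a proportion $1-o(1)$ of the subjects is fully observed, so that $H\ge(1-o(1))\bar F$. Small risk sets are therefore not the cause of the difficulty. The proof compares designs with identical entry times and identical censoring times, which differ only in how the two are paired.

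*Remark* 3. Theorems 2.3 and 2.4 concern the worst case and high accuracy. They do not affect the first order validity of plug-in bandwidths. Nor do they settle special forms of dependence, such as a constant follow-up time $C-T$.

## 3. An example

Let $F(b)<1$ for some $b>\max\operatorname{supp}\omega$, and take $t<c<\min\operatorname{supp}\omega$ with $F(t)>0$. For $\theta\in[0,1]$, give $(T,C)$ mass $\theta/2$ at each of $(-\infty,\infty)$ and $(t,c)$, and mass $(1-\theta)/2$ at each of $(-\infty,c)$ and $(t,\infty)$. The marginal laws do not depend on $\theta$, and $\theta=1/2$ gives independence.

For every $\theta$, the function $H$ equals $\bar F/(1+\bar F(t))$ outside $[t,c]$ and twice this inside. In particular (R) holds. The function $H(s,u)$ depends on $\theta$ only when $s<t$ and $u>c$, where it equals $\theta H(u)$. Hence

$$\chi_\theta(u)-\chi_0(u)=\theta\,I(u>c)\,\bar F(u)F(t)/\bar F(t).$$

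Since $\gamma_x(u)=\bar F(u)K_h(x-u)+O(1)$, Theorem 2.1 gives, as $n\to\infty$ and $h\to0$,

$$n^2h\,\{MISE_\theta(h)-MISE_{1/2}(h)\}\to(1-2\theta)\,c_K\,\{1+\bar F(t)\}^2\,\frac{F(t)}{\bar F(t)}\int f\omega.$$

The limit is nonzero for $\theta\ne1/2$. At $h\asymp n^{-1/5}$, an approximation built from $F$, $H$ and the marginal laws can thus have error $O(n^{-9/5})$, but in general not $o(n^{-9/5})$.

## 4. An application to the bootstrap

In the plan of Sánchez-Sellero *et al.* (1999), $X^*$ is drawn from a smoothed version of $\hat F_n$. The times $T^*$ and $C^*$ are drawn independently from their own product-limit estimates, which those authors advise leaving unsmoothed. Any mass that these estimates leave unassigned may be placed at the appropriate infinite endpoint. Theorem 2.2 then applies with $m\le2n$. One computation of $O(n^5)$ operations gives the coefficients of the bootstrap MISE for all bandwidths.

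Suppose now that $C_i$ is recorded for every subject, as happens under administrative censoring. A natural way to retain the dependence is the following *paired bootstrap*.

(a) Let $\tilde F$ be the convolution of $\hat F_n$ with the $N(0,g^2)$ law, where $g=n^{-1/7}$.

(b) Draw $(T^*,C^*)$ uniformly from the $n$ recorded pairs, and $X^*$ from $\tilde F$ conditioned on $X^*\ge T^*$. Do this $n$ times independently.

Let $MISE^*(h)$ be the MISE in this resampling model.

THEOREM 4.1. *Assume ETH, and fix $K$ and $\omega$. For the paired bootstrap, the conclusion of Theorem 2.4 holds for $MISE^*(n^{-1/5})$ and for the minimizer of $MISE^*$ over $(0,h_0]$, with $h_0$ sufficiently small. The input is now a sample of size $n$ whose finite entries are rationals of $O(\log n)$ bits.*

## Appendix: Proofs

PROOF OF THEOREM 2.1. Let $J=I(R>0)$ and $M(u)=\sum_iI(Y_i\le u,\delta_i=1)-\int_{-\infty}^uR\,d\Lambda$. On $(-\infty,b]$, $M$ is a square integrable martingale with predictable variation $\int R\,d\Lambda$ (Andersen *et al.* (1993), Chapter III). The process $Z=(1-\hat F_n)/\bar F$ is bounded there, starts at $1$, and satisfies

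$$dZ=-Z_-\frac JR\,dM+Z_-(1-J)\,d\Lambda.\tag{A.1}$$

Since $d\hat F_n=Z_-dF-\bar F\,dZ$, Fubini's theorem gives $\hat f_h(x)-K_h*f(x)=-\int\gamma_x\,dZ$. We have $\int\Gamma_h\,d\Lambda=O(h^{-1})$ and $P(J(u)=0)\le(1-\epsilon)^n$. The martingale isometry and the Cauchy–Schwarz inequality now yield, for some $c>0$,

$$MISE(h)=\|\beta_h\|^2+\int\Gamma_h\,E[Z^2J/R]\,d\Lambda+O(h^{-1}e^{-cn}).\tag{A.2}$$

The remaining estimates are uniform over $F$-almost all $u\le b$. Put $U=R/(nH)-1$. Because $R(u)$ is binomial with success probability at least $\epsilon$,

$$nHJ/R=1-U+U^2+O_{L^2}(n^{-3/2}),\qquad EU^2=(1-H)/(nH).$$

Applied to (A.1), the isometry gives $Z-1=O_{L^2}(n^{-1/2})$. Applying it again gives

$$Z(u)-1=-n^{-1}\int_{-\infty}^uH^{-1}dM+O_{L^2}(n^{-1}).$$

Thus $E(Z-1)^2=q/n+o(n^{-1})$, while $E(Z-1)$ is exponentially small by (A.1).

A subject at risk at $u$ contributes $-I(T\le s)\,d\Lambda(s)$ to $dM(s)$ for $s<u$. Consequently $E[(Z-1)U]=\chi/(nH)+o(n^{-1})$. Finally, $E[(Z-1)^2U]=o(n^{-1})$, since $U$ is bounded and $P(|U|>n^{-1/4})$ decays faster than every power of $n$. Collecting terms,

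$$nH\,E[Z^2J/R]=1+\frac{1-H+Hq-2\chi}{nH}+o(n^{-1}).$$

Substitute this into (A.2). The functions $q$ and $\chi$ are bounded on $(-\infty,b]$, which gives the last assertion. □

The remaining proofs use one elementary fact. Suppose that a cell contains no entry or censoring time, begins with $R$ subjects at risk, and contains $D$ deaths. The product defining $\hat F_n$ telescopes, so $1-\hat F_n$ is multiplied across the cell by $1-D/R$. If its initial value is $S$, each of the $D$ deaths receives mass $S/R$.

PROOF OF THEOREM 2.2. Let $S_j,R_j,D_j$ be these quantities for the $j$-th cell, and put $\xi_j=S_jD_j/R_j$. Condition on all the pairs $(T_i,C_i)$ and on the cells containing the $X_i$. The deaths are then independent, and those in cell $j$ have law $F_j$. This gives (2.1) with

$$\mu_j=E\xi_j,\qquad\mu_{jl}=E\xi_j\xi_l,\qquad\eta_j=E[S_j^2D_j/R_j^2].$$

Given $T=a_j\le Y$, the variables $X$ and $C$ are independent, with their original laws conditioned to be at least $a_j$. The future of a subject at risk therefore does not depend on its entry time. It follows that the numbers $(w,R)$ of subjects waiting and at risk form a Markov chain with transition matrices $P_j[1]$.

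Inserting $S_j=\prod_{i<j}(1-D_i/R_i)$ gives the stated matrix products. Multiplying a vector by any of the three factors of $P_j[\varphi]$ costs $O(n^3)$ operations. For each $j$, one forward pass gives all the $\mu_{jl}$ with $l>j$. □

Both lower bounds use models in which entry and censoring are over before the support of $\omega$ is reached.

LEMMA A.1. *Suppose that $T\le t_0$, and that either $C\le t_0$ or $F(C)=1$, almost surely. Let $z=\bar F(t_0)$ and $\operatorname{supp}\omega\subset(t_0+h,\infty)$. Put $S=1-\hat F_n(t_0)$, $R=\#\{i:Y_i>t_0\}$, and*

$$M_0=E[S;R>0],\qquad M_1=E[S^2;R>0],\qquad M_2=E[S^2/R;R>0].$$

*Then, with $V(h)=\int(K_h^2*f)\,\omega$,*

$$MISE(h)=\frac{M_2}{z}V(h)+\frac{M_1-M_2}{z^2}\|K_h*f\|^2-\frac{2M_0}{z}\langle K_h*f,f\rangle+\|f\|^2.\tag{A.3}$$

PROOF. Given the history up to $t_0$, the $R$ remaining lifetimes are independent, with density $f/z$ on $(t_0,\infty)$. On $\operatorname{supp}\omega$, the estimator is $S$ times their ordinary kernel estimator, and it vanishes if $R=0$. Take its first two conditional moments. □

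PROOF OF THEOREM 2.3. Rationality follows by splitting time at the atoms of $T$ and $C$ whenever the cell integrals in (2.1) are rational. For a general $K$ and $\omega$ this requires that no atom fall in $(1/2,1)$, so the rationality assertion of the theorem must be restricted accordingly. We prove both assertions for the inputs with $T\le1/2$ and $C\in[0,1/2]\cup\{1\}$. Hardness for this class implies hardness for any larger one.

For these inputs, Lemma A.1 with $t_0=1/2$ gives the rational number

$$MISE(h)=c_*M_2+4M_1-4M_0+1,\qquad c_*=2c_K/h-4.$$

Here $c_*>0$, because $c_K\ge1/2$.

Computing the permanent $\operatorname{per}A$ of a $k\times k$ matrix $A$ of zeros and ones is #P-hard (Valiant (1979)). We recover $\operatorname{per}A$ modulo a prime $p$ from one value of the MISE. The use of divisibility by primes to single out configurations is in the spirit of Brightwell and Winkler (1991). Here the prime appears in the denominators of the product-limit estimator.

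*The model.* Let $m=2k$. Let $p>m$ be a prime dividing neither the numerator nor the denominator of $c_*$, and take $n=p+m$. Divide $(0,1/2)$ into equal cells numbered $1,\dots,m$, and call $(1/2,1)$ cell $m+1$. For $1\le t\le c\le m+1$, let $[T,C]$ span exactly the cells $t,\dots,c$ with probability proportional to an integer $w(t,c)\ge0$.

Put $v(t,j)=\sum_{c\ge j}w(t,c)$ for $t\le j$. By taking successive differences modulo $p$, choose $w(t,c)<p$ so that, modulo $p$,

$$v(1,j)\equiv1\ \ (j\le k),\qquad v(1+i,k+j)\equiv A_{ij}\ \ (1\le i,j\le k),\qquad v(t,m+1)\equiv1\ \ (\text{all }t),$$

and every other $v(t,j)$ is $\equiv0$. Adding a multiple of $p$ of polynomial size to $w(1,m+1)$ ensures $P(T=0,C=1)\ge1-\epsilon$.

The *record* of an observed subject consists of its first cell $t$ and its outcome. The probability of a record is an integer weight divided by a common integer $\Omega$. The weights are:

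- $v(t,j)$ for death in cell $j\le m$;
- $(2m-c)w(t,c)$ for censoring at the end of cell $c\le m$;
- $m\,v(t,m+1)$ for being at risk at the start of cell $m+1$.

Thus $\Omega^nM_i$ is a sum over the vectors of record counts. Each term is the product of a multinomial coefficient, integer weights, and one of $S$, $S^2$, $S^2/R_{m+1}$, where $S=\prod_{j\le m}(R_j-D_j)/R_j$.

*Powers of $p$.* Let $\operatorname{ord}$ denote the exponent of $p$ in a rational number. Since $n<2p$, the factor $(R_j-D_j)/R_j$ has order $-1$ when $R_j=p$ and $0<D_j<p$. Otherwise its order is nonnegative.

Suppose first that some record occurs at least $p$ times. If that record is at risk in cell $j$ and $R_j=p$, then $D_j\in\{0,p\}$. If it is not at risk there, then $R_j\le m<p$. Hence $\operatorname{ord}S\ge0$, and the term has order at least $-1$.

Suppose next that all counts are below $p$. The multinomial coefficient then has order $1$. The term has order at least $1-2m$, unless it belongs to $M_2$ and

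$$R_1=\dots=R_{m+1}=p,\qquad D_1,\dots,D_m\ge1.\tag{A.4}$$

As $n=p+m$, condition (A.4) forces $D_j=1$ for all $j\le m$, and no censoring. It also forces $p$ subjects to enter at cell $1$ and one subject at each later cell. In that case $S^2/R_{m+1}=(p-1)^{2m}p^{-2m-1}$.

Let $\Xi$ be the total weight of the ordered samples satisfying (A.4). We have shown that $p^{2m}\Omega^nMISE(h)$ has nonnegative order and is congruent to $c_*\Xi/p$ modulo $p$.

*The residue.* There are $n!/p!\equiv m!$ ways to assign the entry cells. There are then $p$ symmetric choices for the death in cell $1$, and this factor cancels the division by $p$. We evaluate the rest modulo $p$.

The deaths in cells $2,\dots,k$ must come from the first $p$ entrants, which gives $(p-1)\cdots(p-k+1)$. The deaths in cells $k+1,\dots,2k$ must be the entrants at cells $2,\dots,k+1$ in some order, which gives $\operatorname{per}A$. The $p$ survivors give $m^p\equiv m$. Therefore

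$$p^{2m}\Omega^nMISE(h)\equiv c_*(-1)^{k-1}(k-1)!\;m!\;m\,\operatorname{per}A\pmod p.$$

The factor multiplying $\operatorname{per}A$ is invertible modulo $p$. The first $k$ admissible primes have size polynomial in $k$, and their product exceeds $k!$. The Chinese remainder theorem recovers $\operatorname{per}A$. □

PROOF OF THEOREM 2.4. Consider a graph on $\{1,\dots,k\}$ with edge set $E$, each edge being written $e=(u,v)$ with $u<v$. An *instance* $A$ assigns to each edge an $m\times m$ matrix $A_e$ of zeros and ones. Put

$$\mathcal N(A)=\sum_{s\in\{1,\dots,m\}^k}\ \prod_{e=(u,v)\in E}A_e(s_u,s_v).$$

We use the following theorem of Marx (2010), in the form given as Theorem 1.1 of Curticapean *et al.* (2024).

*Under ETH there is $\alpha>0$ such that, for every large $k$, some graph with $k$ vertices and maximum degree $3$ admits no algorithm deciding whether $\mathcal N(A)>0$ in time $O(m^{\alpha k/\log k})$.*

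Fix such a graph. Add the missing edges of a cycle through all the vertices, with matrices of ones, so that $\mathcal N(A)$ is unchanged. The graph is now connected, all degrees are at least $2$, and $\ell=|E|\le5k/2$.

We shall isolate $\mathcal N(A)$ by a linear combination of boundedly many values of the MISE or of $h_{MISE}$. Isolating one graph count by interpolation is a familiar device in counting complexity; see Curticapean *et al.* (2017). The main task here is to show that the product-limit estimator gives this count a nonzero coefficient of size $n^{-O(k)}$.

Take $n=m^5$. All limits are along an arbitrary sequence of instances with $m\to\infty$, and constants may depend on the graph and on $r$. For use in Theorem 4.1, we allow $F$ to vary with the instance. We require only that, for a fixed $F_0$ satisfying (S),

$$F(a)\to F_0(a),\qquad \sup_I|f^{(j)}-f_0^{(j)}|\to0\ \ (j\le2),\qquad \sup_I|f^{(j)}|=o(n^{(j-2)/5})\ \ (j\ge3).\tag{A.5}$$

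*The designs.* For $x\in[0,n^{-3}]^k$, define

$$a_{v,s}=a+m(x_1+\dots+x_{v-1})+sx_v\quad(0\le s\le m),\qquad t_0=a_{k,m}.$$

Block $v$ consists of the $m$ cells $(a_{v,s-1},a_{v,s})$. Let $\sigma\in\{-1,1\}^E$. For each edge $e=(u,v)$ and each $(s,t)$ with $A_e(s,t)=1$, include two *special* pairs:

$$\begin{aligned}&(a_{u,s-1},\,a_{v,t})\ \text{ and }\ (a_{u,s},\,a_{v,t-1})&&\text{if }\sigma_e=1,\\&(a_{u,s-1},\,a_{v,t-1})\ \text{ and }\ (a_{u,s},\,a_{v,t})&&\text{if }\sigma_e=-1.\end{aligned}\tag{A.6}$$

Complete the list to length $n$ with *ordinary* pairs $(-\infty,\infty)$. There are at most $2\ell n^{2/5}$ special pairs. Lemma A.1 applies, and $M_0,M_1,M_2,z$ become functions of $(x,\sigma)$.

Each $M_i$ is a polynomial in the death probabilities $\pi_{v,s}=1-\bar F(a_{v,s})/\bar F(a_{v,s-1})$, and so is smooth in $x$. Define

$$\mathcal DG=\sum_\sigma\Big(\prod_e\sigma_e\Big)\frac{\partial^kG}{\partial x_1\cdots\partial x_k}(0,\sigma).$$

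Call a function $G(x,\sigma)$ *local* if it is smooth in $x$ and, for each edge $e=(u,v)$, does not depend on $\sigma_e$ when $x_ux_v=0$. In that case the two lists in (A.6) coincide. Hence $M_0,M_1,M_2$ and $z$ are local. Also $\mathcal Dz=0$.

LEMMA A.2. *If $G=(G_1,\dots,G_p)$ has local coordinates and $\Phi$ is smooth, then $\Phi(G)$ is local and $\mathcal D\Phi(G)=\sum_i\partial_i\Phi(G(0))\,\mathcal DG_i$.*

PROOF. Locality is clear, and $G(0)$ does not depend on $\sigma$. By the chain rule, the mixed derivative is a sum over the partitions of $\{1,\dots,k\}$. Each part $B$ contributes the derivative of $G$ at $0$ with respect to the variables in $B$. This derivative does not depend on $\sigma_e$ unless $B$ contains both ends of $e$.

If there are two or more parts, connectedness gives an edge $e$ joining different parts. The term is then free of $\sigma_e$, and cancels in the signed sum. Only the partition with one part remains. □

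LEMMA A.3. *There are an integer $\rho\le2\ell+k$, determined by the graph, and a constant $\kappa_1\ne0$ such that*

$$\mathcal DM_1=\mathcal N(A)\,n^{-\rho}\{\kappa_1+o(1)\},\qquad |\mathcal DM_0|+|\mathcal DM_2|=O\big(\mathcal N(A)\,n^{-\rho-1}\big).$$

PROOF. *Step 1: one cell in each block.* Consider $\sum_\sigma(\prod_e\sigma_e)M_i$ as a polynomial in the $\pi_{v,s}$. It vanishes when all the variables of one block vanish, because positions within that block are then irrelevant. So each of its monomials contains a variable from every block.

We have $\pi_{v,s}=\lambda x_v+O(|x|^2)$ for fixed $n$, where $\lambda=f(a)/\bar F(a)$. It follows that

$$\mathcal DM_i=\lambda^k\sum_{s\in\{1,\dots,m\}^k}c_i(s),$$

where $c_i(s)$ is the coefficient of $\prod_v\pi_{v,s_v}$ in that polynomial. Fix $s$ and set all the other $\pi_{v,t}$ equal to zero. Call the one remaining cell of block $v$ *site* $v$, and write $\pi_v$ for its death probability.

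A special pair belonging to $e=(u,v)$ covers all sites strictly between $u$ and $v$. It matters only through its *class* $(e,i,j)$, where $i,j\in\{0,1\}$ indicate whether it covers sites $u$ and $v$. The ordinary pairs form one further class.

In (A.6), changing $\sigma_e$ leaves the two classes unchanged, up to order, except for the matrix entry $(s_u,s_v)$. For that entry, $\sigma_e=1$ gives $(e,1,1)$ and $(e,0,0)$, while $\sigma_e=-1$ gives $(e,1,0)$ and $(e,0,1)$. Changing $\sigma_e$ from $-1$ to $1$ thus adds $n^{-1}A_e(s_u,s_v)\zeta_e$ to the law of a subject's class, where

$$\zeta_e=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\delta_{(e,i,j)}.$$

In particular, $c_i(s)=0$ unless $s$ is counted by $\mathcal N(A)$.

*Step 2: one tagged subject for each edge.* Suppose that $s$ is counted. Let $\nu_0$ be the class law when all signs are $-1$. For $y\in[0,1]^E$, the measure $\nu_y=\nu_0+n^{-1}\sum_ey_e\zeta_e$ is a probability law. The signed sum over $\sigma$ is the integral over $y$ of the mixed derivative in all the $y_e$.

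For any symmetric function $\psi$ of the $n$ classes,

$$\Big(\prod_e\frac{\partial}{\partial y_e}\Big)\int\psi\,d\nu_y^{\otimes n}=\frac{n(n-1)\cdots(n-\ell+1)}{n^\ell}\int\psi\;d\nu_y^{\otimes(n-\ell)}\prod_ed\zeta_e.$$

We thus have $n-\ell$ *background* subjects, drawn from $\nu_y$. We also have one *tagged* subject for each edge $e$, whose indicators $i_e,j_e$ are summed with signs.

Let $N_0$ be the number of ordinary background subjects, and $B$ the number of them alive at $a$. Then $1-\hat F_n(a)=B/N_0$ when $N_0>0$. Let $N=(B,(N_\tau))$, where the $N_\tau$ are the background counts in the special classes. Conditioning on these counts gives

$$c_1(s)=\{1+o(1)\}\int_{[0,1]^E}E_y\big[\{1-\hat F_n(a)\}^2\,\Psi_1(N)\big]\,dy.\tag{A.7}$$

Here $\Psi_v(N)$ is defined as follows. Start just before site $v$, with surviving background counts $N$, and with all tagged subjects alive whose edges end at $v$ or later. Take the coefficient of $\pi_v\cdots\pi_k$ in the expectation of $I(R>0)\prod_{w\ge v}(1-D_w/R_w)^2$. Then, for each indicator attached to a site $w\ge v$, take the value at $1$ minus the value at $0$.

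Always $|\Psi_1|\le4^\ell(2n)^k$. In the next two steps $B$ exceeds a large constant. At most $k$ deaths contribute to the coefficient, so the factor $I(R>0)$ equals $1$, and we may start from $\Psi_{k+1}=1$.

*Step 3: a recursion.* Suppose that $R$ subjects are at risk at a site, and let $\Psi$ be a function of the survivors. Put $g(R)=(1-1/R)^2$. The coefficient of $\pi$ in $E[(1-D/R)^2\Psi]$ is

$$g(R)\sum_{\text{subjects at risk}}\{\Psi(\text{that subject removed})-\Psi\}+(1/R-2)\Psi.\tag{A.8}$$

Let vertex $v$ have degree $d\ge2$. Let $d^+$ be the number of edges starting at $v$, and $c_v$ the number of edges $(u,w)$ with $u<v<w$. We evaluate the sum in (A.8) for $\Psi=\Psi_{v+1}$.

- The background subjects contribute $\mathcal L_v\Psi=\sum_\tau N_\tau\{\Psi(N-1_\tau)-\Psi(N)\}$. The sum runs over the classes covering site $v$, including the ordinary class with count $B$.
- A tagged subject whose edge ends at $v$ contributes $0$, since it plays no later role.
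- A tagged subject at risk whose edge $e$ ends after $v$ contributes $-\Psi$. Indeed, once it is removed nothing depends on $j_e$, and the signed sum vanishes.

The number of subjects of the last kind is $c_v$ plus the sum of the $i_e$ over the edges starting at $v$. The size $R$ equals $R_0$ plus the sum of the $d$ indicators at $v$, where $R_0$ is $c_v$ plus the background count at risk.

Let $\Delta$ denote the forward difference, and put $g_1(R)=1/R$. Taking the $d$ differences in (A.8) gives

$$\Psi_v=\Delta^dg(R_0)\,(\mathcal L_v-c_v)\Psi_{v+1}-d^+\Delta^{d-1}g(R_0+1)\,\Psi_{v+1}+\Delta^dg_1(R_0)\,\Psi_{v+1}.\tag{A.9}$$

*Step 4: the leading coefficient does not vanish.* Let $\mathcal R_\rho$ be the space of rational functions $P(N)/Q(N)$ with $\deg P\le\deg Q-\rho$, where $Q$ is a product of factors of the form $B+(\text{a sum of some }N_\tau)+\text{constant}$. For $\Psi\in\mathcal R_\rho$, the product $B^\rho\Psi$ has a limit $[\Psi]_\rho$ as $B\to\infty$ with the special counts $o(B)$.

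A difference in any variable maps $\mathcal R_\rho$ into $\mathcal R_{\rho+1}$, because the terms of top degree in the numerator cancel. Hence $\mathcal L_v$ preserves $\mathcal R_\rho$. Setting the special counts to zero shows that $[\mathcal L_v\Psi]_\rho=\rho[\Psi]_\rho$.

For $j\ge1$, the functions $\Delta^jg_1(R_0)$ and $\Delta^jg(R_0)$ lie in $\mathcal R_{j+1}$. Their leading coefficients are $(-1)^jj!$ and $-2(-1)^jj!$, respectively. If $\Psi_{v+1}\in\mathcal R_\rho$, then (A.9) gives

$$\begin{aligned}d^+\ge1:&\quad\Psi_v\in\mathcal R_{\rho+d},&&[\Psi_v]_{\rho+d}=2d^+(-1)^{d-1}(d-1)!\,[\Psi_{v+1}]_\rho,\\ d^+=0:&\quad\Psi_v\in\mathcal R_{\rho+d+1},&&[\Psi_v]_{\rho+d+1}=(-1)^dd!\,\{1-2(\rho-c_v)\}\,[\Psi_{v+1}]_\rho.\end{aligned}$$

The factor $1-2(\rho-c_v)$ is an odd integer, so neither multiplier is zero. By induction, $\Psi_1\in\mathcal R_\rho$ and $[\Psi_1]_\rho\ne0$, where now

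$$\rho=2\ell+\#\{v:\text{no edge starts at }v\}.$$

This rational function depends only on the graph.

*Step 5: averaging.* By Hoeffding's inequality, outside an event of probability $O(e^{-c\sqrt n})$ we have $n-N_0=O(n^{3/4})$ and $B=n\bar F(a)+O(n^{3/4})$. This is uniform in $y$, $s$ and $A$. The exceptional event is negligible by the polynomial bound on $\Psi_1$. So (A.7) gives

$$c_1(s)=n^{-\rho}\{\bar F_0(a)^{2-\rho}[\Psi_1]_\rho+o(1)\},$$

uniformly over the $\mathcal N(A)$ contributing vectors $s$. This proves the assertion on $M_1$.

For $M_2$, the same recursion starts from $\Psi_{k+1}=1/B\in\mathcal R_1$, and ends in $\mathcal R_{\rho+1}$.

For $M_0$, the factors $1-D/R$ are not squared. When $B>k$, the last site contributes the coefficient of $\pi$ in $E(1-D/R)=1-\pi$. This does not depend on the indicators, so its signed sum is zero. Only the exceptional event contributes. □

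*Passing to the MISE and the bandwidth.* Define the local functions

$$W_1=nM_2/z,\qquad W_2=(M_1-M_2)/z^2,\qquad W_3=n^{2/5}(W_2-M_0/z).$$

With $\kappa=\kappa_1/\bar F_0(a)^2$, Lemmas A.2 and A.3 give

$$(\mathcal DW_1,\ \mathcal DW_2,\ n^{-2/5}\mathcal DW_3)=\mathcal N(A)\,n^{-\rho}\,\big(O(1),\ \kappa+o(1),\ \kappa+o(1)\big).\tag{A.10}$$

At $x=0$ the special subjects play no role. If $N_0$ now counts all the ordinary subjects and $B$ those alive at $a$, then $S=B/N_0$ and $R=B$. Direct calculation gives

$$W(0)=\big(n\epsilon_n,\ P(N_0>0)-\epsilon_n,\ -n^{2/5}\epsilon_n\big),\qquad\epsilon_n=E[1/N_0;N_0>0]\sim n^{-1}.$$

Hence $W(0)\to(1,1,0)$.

We also need bounds on derivatives. By (A.5), the derivatives of order $j$ of $z$ and of each $\pi_{v,s}$ with respect to $x$ are $O(m^{2j})$. Each $M_i$ is the expectation of a $[0,1]$-valued function of $nkm$ independent Bernoulli variables with parameters $\pi_{v,s}$. Leibniz's rule bounds its derivatives of order $j$ by $O((nm^3)^j)=O(n^{8j/5})$. Therefore, on $[0,n^{-3}]^k$,

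$$\partial^jW=o(n^{3j})\quad(j\ge1),\qquad\text{and so}\qquad W\to(1,1,0)\ \text{uniformly}.\tag{A.11}$$

For $h=un^{-1/5}$, formula (A.3) becomes

$$MISE(h)=n^{-4/5}\sum_{i=1}^3W_i\,\varphi_{n,i}(u)+(1-W_2+2n^{-2/5}W_3)\|f\|^2,\tag{A.12}$$

where $\varphi_{n,1}=n^{-1/5}V(h)$, $\varphi_{n,2}=n^{4/5}\|\beta_h\|^2$ and $\varphi_{n,3}=2n^{2/5}\langle f,\beta_h\rangle$. We have

$$V(h)=h^{-1}\iint K(w)^2f(y-hw)\,\omega(y)\,dw\,dy,\qquad \beta_h(y)=h^2\int\!\!\int_0^1(1-t)w^2K(w)f''(y-thw)\,dt\,dw.$$

Differentiating under the integrals and using (A.5), the $\varphi_{n,i}$ converge with all their derivatives, locally uniformly on $(0,\infty)$, to

$$\varphi_1=c_Ku^{-1}\int f_0\,\omega,\qquad\varphi_2=\tfrac14d_K^2u^4\|f_0''\|^2,\qquad\varphi_3=d_Ku^2\langle f_0,f_0''\rangle.$$

If $h_0$ is small and $n$ is large, the same formulas give $\varphi_{n,1}\ge c/u$, $\varphi_{n,2}\ge cu^4$ and $|\varphi_{n,3}|\le u^2/c$ for all $h\le h_0$, with some $c>0$. For $W$ near $(1,1,0)$, every minimizer of $\sum_iW_i\varphi_{n,i}$ therefore lies in the interior of a fixed compact interval of $(0,\infty)$.

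On that interval $(\varphi_1+\varphi_2)''$ is bounded below by a positive constant. So, for $W$ in a fixed neighborhood of $(1,1,0)$ and $n$ large, the minimizer $U_n(W)$ is unique. By the implicit function theorem it is smooth, and its derivatives of each order are bounded uniformly in $n$. If $u_0$ minimizes $\varphi_1+\varphi_2$, then

$$\partial_3U_n(W(0))\to-\varphi_3'(u_0)/(\varphi_1+\varphi_2)''(u_0)\ne0.$$

Since $h_{MISE}=n^{-1/5}U_n(W)$, Lemma A.2, (A.10) and (A.12) yield

$$\mathcal D\,MISE(n^{-1/5})=\mathcal N(A)\,n^{-\rho}\{\kappa\|f_0\|^2+o(1)\},\qquad \mathcal D\,h_{MISE}=\mathcal N(A)\,n^{1/5-\rho}\{\kappa'+o(1)\},$$

with $\kappa'\ne0$. Let $G$ be either of these two quantities. Then $\mathcal DG=0$ if $\mathcal N(A)=0$, and otherwise $|\mathcal DG|\ge cn^{-\rho}$ for large $n$. By (A.11), the derivatives of $G$ of order $j$ are $O(n^{3j})$.

*The reduction.* Given $r$, take $k=\lfloor(r-2)/10\rfloor$. Since $\rho\le6k$, we have $r\ge4k+\rho+2$.

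Choose rationals $b_0,\dots,b_{r-1}$ with $\sum_ib_iP(i)=P'(0)$ for all polynomials $P$ of degree less than $r$. For $i\in\{0,\dots,r-1\}^k$ and $n$ large, the design with $x=in^{-4}$ belongs to $\mathcal C_n$. Suppose that an algorithm returns $\tilde G$ with $|\tilde G-G|\le n^{-r}$.

At these points, the Taylor polynomial of $G$ at $0$ of degree $r-1$ has error $O(n^{3r}n^{-4r})=O(n^{-r})$. Hence

$$\sum_\sigma\Big(\prod_e\sigma_e\Big)\sum_ib_{i_1}\cdots b_{i_k}\,\tilde G(in^{-4},\sigma)=n^{-4k}\,\mathcal DG+O(n^{-r}).$$

For large $m$, the left side exceeds $n^{-4k-\rho-1}$ in absolute value exactly when $\mathcal N(A)>0$. The finitely many smaller values of $m$ are handled by exhaustive search.

The number of calls, $2^\ell r^k$, does not depend on $m$, and the designs can be written down in time $O(n^2)$. An algorithm with running time $O(n^\theta)$ therefore decides whether $\mathcal N(A)>0$ in time $O(m^{5\theta}+m^{10})$. For $\theta=\alpha r/(60\log r)$ and $r$ large, this is $O(m^{\alpha k/\log k})$, which contradicts Marx's theorem. □

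PROOF OF THEOREM 4.1. Choose integers $y_0<a<y_1$ with $\operatorname{supp}\omega\subset(a,y_1)$. Let $f_0(y)$ be proportional to $(y-y_0)^2$ on $(y_0,y_1)$. Then (S) holds for some $I\subset(y_0,y_1)$.

We turn each design queried in the last proof into a sample. Its number $n_0=n-O(n^{2/5})$ of ordinary pairs depends on $A$, but not on $(x,\sigma)$. Give the $i$-th ordinary subject an uncensored lifetime that is an odd multiple of $1/(2n^2)$ within $n^{-2}$ of $F_0^{-1}((i-1/2)/n_0)$. These values are distinct for large $n$, and bisection finds them all in time $O(n^2)$. Declare every special subject censored, with $Y=C$.

The special subjects are at risk only inside $[a,a+n^{-3}]$, which contains no observed death. So $\hat F_n$ is the empirical distribution function of the $n_0$ ordinary lifetimes. It does not depend on $(x,\sigma)$, and $\sup|\hat F_n-F_0|=O(n^{-1})$.

Integration by parts shows that the density $\tilde f$ of $\tilde F$ satisfies, for every $j\ge0$,

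$$\sup_I|\tilde f^{(j)}-f_0^{(j)}|=o(1)+O(n^{-1}g^{-j-1}).$$

With $g=n^{-1/7}$, it follows that $\tilde F$ satisfies (A.5). The paired bootstrap is exactly the model defined by $\tilde F$ and the design, so the proof of Theorem 2.4 applies. □
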